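# Adaptive Decision-Making with Tabulated Constraints: Computational Optimality of Multiplicative Weights and Consequences for Online Identification

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study an agent that chooses $T$ times among $m$ options whose losses are confined to a known set. Constraints can push the minimax regret far below the bound $\sqrt{T\log(m)/2}$ of multiplicative weights, and we ask whether a polynomial-time agent can collect this gain. Under the non-uniform exponential time hypothesis it cannot, even if all admissible loss vectors are listed in a table. For every such agent there are tables with minimax regret $\sqrt T(\log\log m)^{O(1)}$ on which the agent suffers $(1-o(1))\sqrt{T\log(m)/2}$. The same holds for noise-free identification with $m$ tabulated models. Deterministic polynomial-time predictors can be forced to make $(1-o(1))\log_2 m$ mistakes, which matches the guarantee of majority voting, although $(\log\log m)^{O(1)}$ mistakes suffice.

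## 1. Introduction

Multiplicative weights guarantees a regret of $\sqrt{T\log(m)/2}$ for losses in $[0,1]$, and it uses no other prior information. In identification and control much more is usually known, since the options are candidate models whose prediction errors are tied to each other. Such constraints can remove almost all dependence on $m$ from the minimax regret. One would therefore like an algorithm that takes the constraints as input and approaches the smaller regret in polynomial time. This article shows that, under a standard complexity assumption, no such algorithm exists. Even the leading constant of multiplicative weights cannot be improved.

*Related work:* Rakhlin et al. (2011, 2015) bound the minimax regret under constraints without regard to computation. Muehlebach (2023), which is our starting point, seeks algorithms that are both optimal and efficient, and corrects multiplicative weights by a min-max problem at each iteration. Gatmiry et al. (2024) attain the minimax rate for symmetric convex sets up to a constant, in time exponential in the dimension. They also show that verifying a regularizer is hard, which does not exclude other algorithms.

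For tabulated classes of binary models, the optimal number of mistakes is the dimension of Littlestone (1988). Frances and Litman (1998) show that exactly optimal prediction is hard. Manurangsi and Rubinstein (2017) show that the dimension is hard to approximate within some constant, and Manurangsi (2023) excludes every sublogarithmic factor under stronger hypotheses. These three works are closest to ours. However, a predictor does not have to certify its own worst case, so hardness of approximating the dimension does not rule out approximately optimal prediction. Lower bounds for prediction itself are known for succinctly described classes (Blum, 1994) and for classes behind an oracle (Hazan and Koren, 2016; Kozachinskiy and Steifer, 2024). In those settings the agent cannot read the whole class.

Our agent reads the whole table and may process it in any efficient way. To our knowledge, it was open whether such an agent can come within a constant factor of the optimal number of mistakes, or even within a polynomial of it. The proof borrows several tools:

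- Labeling groups of clauses by partial assignments follows Aaronson et al. (2014) and Manurangsi and Rubinstein (2017).
- Checking consistency with short fingerprints follows Karthik et al. (2019).
- The sampling argument in App. B uses the container method of Kleitman and Winston (1982), as in satisfiability testing (Alon and Shapira, 2003; Blais and Seth, 2024).
- The minimax argument in App. A is that of Impagliazzo (1995).

The new ingredient is a nested construction that conceals one long path among the options, keeps the dimension small, and adds a vanishing fraction to $\log m$.

*Structure:* Sec. 2 introduces the problem and the complexity assumption. Sec. 3 states the main result and constructs the constraints, which are analyzed in Sec. 4. Sec. 5 treats identification and Sec. 6 concludes. Three lemmas are proved in the appendix.

## 2. Preliminaries

We write $\log$ for the natural logarithm, $\lg$ for the binary logarithm, and $[k]$ for $\{1,\dots,k\}$.

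### 2.1 Problem formulation

The agent receives a finite set $X\subset[0,1]^m$ as a table with one loss vector per row, where rows may repeat. At each iteration $t=0,\dots,T-1$ it selects an option $a_t\in[m]$ and then observes $l_t\in X$. For a fixed loss sequence, let $p_t$ be the distribution of $a_t$. The regret is

$$\sum_{t=0}^{T-1}p_t^{\mathsf T}l_t-\min_{i\in[m]}\sum_{t=0}^{T-1}l_t^i. \tag{1}$$

The minimax regret $R_T(X)$ is the smallest bound on (1) that an agent with unlimited computation can guarantee for all sequences in $X$.

An *agent of size $S$* is a Boolean circuit with at most $S$ gates, inputs included. It maps the table, the losses, and random bits to $a_0,\dots,a_{T-1}$, where $a_t$ does not depend on $l_t,l_{t+1},\dots$. The circuit may depend on $m$ and $T$, but not on $X$. If $T$ and the number of rows are polynomial in $m$, every randomized polynomial-time algorithm yields agents of size $m^{O(1)}$.

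### 2.2 Multiplicative weights and the minimax regret

The following guarantee is our benchmark.

**Proposition 2.1** (Cesa-Bianchi and Lugosi, 2006, Thm. 2.2). *The choice $p_t^i\propto\exp(-\eta\sum_{s<t}l_s^i)$ with $\eta=\sqrt{8\log(m)/T}$ has regret at most $\sqrt{T\log(m)/2}$.*

We also need a criterion for $R_T(X)$ to be much smaller. Consider a family of functions on a common domain. A *splitting tree* is a complete binary tree with domain points at its inner nodes and functions at its leaves, such that the functions at any two leaves differ at the point where their paths part. For $\{0,1\}$-valued families, the largest depth of a splitting tree is the Littlestone dimension.

**Lemma 2.1.** *Let $X\subset\{0,\frac12,1\}^m$. If the functions $l\mapsto l^i$ on $X$ have no splitting tree of depth $d$, then $R_T(X)=O(\sqrt{dT})$, with an absolute constant.*

**Proof.** Rakhlin et al. (2015) show that $R_T(X)\le2\sup\mathrm E\max_i\sum_t\xi_tl_t^i$. Here the $\xi_t$ are independent uniform signs, and the supremum is over all choices of $l_t\in X$ as a function of $\xi_0,\dots,\xi_{t-1}$. Alon et al. (2021) show that this supremum is $O(\sqrt{dT})$ for $\{0,1\}$-valued families of Littlestone dimension at most $d$. Each $l^i$ is the average of the indicators of $l^i\ge\frac12$ and of $l^i=1$, and both families of indicators have dimension below $d$. ∎

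### 2.3 The complexity assumption

The *non-uniform exponential time hypothesis* (ETH) states that, for some $c>0$, no family of circuits of size $O(2^{c\nu})$ decides 3-SAT on $\nu$ variables. It is the circuit version of the hypothesis of Impagliazzo et al. (2001), and it concerns only the worst case.

In the following, a *formula* is a 3-CNF with at most $n$ clauses over $3n$ variables, each of which occurs in at most $\Delta$ clauses. A formula is *far* if every assignment violates at least $\delta n$ clauses. We use the hypothesis only through the next lemma, which is proved in App. A.

**Lemma 2.2.** *Assume non-uniform ETH. There are absolute constants $\delta>0$ and $\Delta,c_0\ge1$ such that the following holds for infinitely many $n$, with $B:=2^{n/(\lg n)^{c_0}}$. There are distributions $\mu_{\rm sat}$ on satisfiable formulas and $\mu_{\rm far}$ on far formulas under which the acceptance probabilities of any circuit with at most $B$ gates differ by at most $1/B$.*

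## 3. Decision-making with constraints and limited computation

Our main result is the following.

**Proposition 3.1.** *Assume non-uniform ETH. There is a constant $C$ such that, for every $\epsilon>0$, infinitely many $m$ have the following property. For every $T\ge(\lg m)^2$ and every agent of size $m^{\lg\lg m}$, there is a table $X\subset\{0,\frac12,1\}^m$ with $m^2$ rows such that*

*i) $R_T(X)\le(\log\log m)^C\sqrt T$, and*

*ii) on some loss sequence in $X$, the regret of the agent is at least $(1-\epsilon)\sqrt{T\log(m)/2}$.*

*For each fixed $\beta\in(0,1/200]$, the same statement holds for agents of size $m^{(\lg m)^\beta}$, with the bound $(\lg m)^{24\beta}\sqrt T$ in i).*

The bound in ii) matches Prop. 2.1, including the constant. It applies in particular to any polynomial-time implementation of the algorithm of Muehlebach (2023). The result also holds if the constraint set is the convex hull of the rows. Indeed, the value of the remaining game is convex in the cumulative loss by backward induction, so taking the hull does not change $R_T$.

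The idea of the proof is as follows. Options are strings, and the environment reveals a target string one symbol at a time. Each symbol is decided by a fresh game with $q$ alternatives, and these games together produce the regret in ii). Access to each block of symbols is guarded by a formula, and the formulas are satisfiable only along the target string. Away from this string the environment soon runs out of useful moves, which gives i). An efficient agent cannot tell which formulas are satisfiable, and so it cannot anticipate the next symbol.

We fix a constant $q=2^{s_0}\ge2$, a sufficiently large $n$ from Lemma 2.2, and an integer $\lambda$ with $(\lg n)^{c_0}\le\lambda\le n^{1/100}$. We set

$$J:=\lambda^3,\qquad k:=\lambda^8,\qquad b:=\lambda^{10},\qquad K:=9b^2.$$

Asymptotic notation refers to $n\to\infty$. We have not optimized the exponents.

### 3.1 Formulas and keys

We divide the clauses of a formula into $k$ groups by a map $[n]\to[k]$. The map is *balanced* if

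- every group has at most $2n/k$ clauses, and
- for any two distinct groups, at most $4\Delta n/k^2$ pairs of clauses, one from each group, share a variable.

For a uniformly random map, these counts have means at most $n/k$ and $3\Delta n/k^2$, and variances $O(n)$. By Chebyshev's inequality, the map is balanced with probability $1-O(k^6/n)\ge\frac12$. There are $2^{O(n\log n)}$ formulas, so some list of $n^2$ maps contains a balanced map for each of them. We fix such a list and use, for each formula, the first balanced map.

Let $\Sigma:=\{0,1\}^{\lceil6n/k\rceil}$. A *label* is a pair $(i,\alpha)\in[k]\times\Sigma$, and $i$ is its group. Given a formula, we read $\alpha$ as an assignment to the variables that occur in group $i$, ignoring surplus bits. The label is *valid* if it satisfies all clauses of that group. Two labels *conflict* if they give different values to some variable.

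The game will have $D\le n$ stages, and each stage $j$ has a fixed sequence of groups $G_j\in[k]^J$. A *key* for a formula at stage $j$ is a sequence of $J$ valid, pairwise non-conflicting labels whose groups are $G_j$. Whether a given sequence is a key can be checked with $n^{O(1)}$ gates.

A satisfying assignment supplies one label per group, and these $k$ labels provide keys at all stages. For far formulas, even a much larger supply of labels is of little use, as the next lemma shows (see App. B for the proof).

**Lemma 3.1.** *The sequences $G_1,\dots,G_D$ can be chosen such that, for every far formula and every set $\Pi$ of at most $3b$ labels, fewer than $K$ stages have a key with all its labels in $\Pi$.*

### 3.2 Options

Let $s_h:=s_0(b+k)^h$. Let $r$ be the largest integer with $s_r\le n/\lambda^3$, and let $b_0:=\lfloor n/(\lambda^3s_r)\rfloor$. Then $1\le r\le\lambda$ and $1\le b_0\le2b$. We take an ordered forest of $b_0$ complete $b$-ary trees of height $r$. Its $D:=b_0b^r$ leaves, from left to right, are the stages.

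An option is a bit string $\theta$ of length $b_0s_r$, in which each node of height $h$ owns a *segment* of $s_h$ consecutive bits:

- The string is the concatenation of the segments of the roots.
- The segment of an inner node of height $h$ starts with its *body*, which is the concatenation of the segments of its children. The body is followed by $k$ *tags* of $s_{h-1}$ bits each.
- The segment of leaf $j$ is a symbol $\theta^j\in[q]$.

We write $\theta^{<v}$ for the part of $\theta$ that precedes the segment of node $v$. All strings are options, so $\lg m=b_0s_r$. Since $Ds_0=(1+\lambda^{-2})^{-r}\lg m$, we obtain

$$\frac n{2\lambda^3}\le\lg m\le\frac n{\lambda^3},\qquad\Big(1-\frac1\lambda\Big)\log m\le D\log q\le\log m. \tag{2}$$

For each height $h\ge1$ we fix a function $g_h$ that maps a body and a label to $s_{h-1}$ bits. An option *accepts* the label $(i,\alpha)$ at a node $v$ of height $h$ if its $i$th tag at $v$ equals $g_h(z,(i,\alpha))$, where $z$ is its body at $v$. A body is *compatible* with a set of labels if some choice of tags accepts all of them. The following lemma is proved in App. C.

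**Lemma 3.2.** *The functions $g_h$ can be chosen such that fewer than $n$ bodies of height $h$ are compatible with any given set of at least $3b$ labels.*

### 3.3 Losses

The table is determined by an *array* of formulas $\varphi_{v,u}$, with one entry for each inner node $v$ and each possible value $u$ of $\theta^{<v}$.

A *probe* $x$ consists of a stage $j$, a possible value $u$ of $\theta^{<j}$, and, for each of the $r$ ancestors $v$ of $j$, a sequence $\kappa_v$ of labels with groups $G_j$. The probe *activates* the option $\theta$ if

1. $\theta^{<j}=u$;
2. each $\kappa_v$ is a key for $\varphi_{v,\theta^{<v}}$ at stage $j$; and
3. $\theta$ accepts all labels of $\kappa_v$ at $v$, for each ancestor $v$.

The *response* $f^\theta(x)$ equals $\theta^j$ if $x$ activates $\theta$, and equals $0$ otherwise. For each probe $x$ and each $\sigma\in\{0,1\}^q$, the table $X$ has the row

$$l^\theta(x,\sigma):=\begin{cases}\sigma^c,&\text{if }f^\theta(x)=c\in[q],\\ 1/2,&\text{if }f^\theta(x)=0.\end{cases} \tag{3}$$

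By (2), the number of these rows is at most $2^qDm|\Sigma|^{Jr}\le2^qnm\,2^{7n/\lambda^4}=m^{1+o(1)}$. We list them in a fixed order of the pairs $(x,\sigma)$, and fill the table to $m^2$ rows with the constant vector $\frac12$.

## 4. Planted constraints

We call an array *planted* at the option $\theta_*$ if $\varphi_{v,u}$ is far whenever $u\ne\theta_*^{<v}$. This section shows that every planted array has small minimax regret, and that a random planted array defeats efficient agents.

### 4.1 Analysis of the minimax regret

**Proposition 4.1.** *If the array is planted, the functions $f^\theta$ have no splitting tree of depth $\lambda^{45}$. Consequently, $R_T(X)\le\lambda^{23}\sqrt T$ for every $T$.*

**Proof.** We show that the responses of any option $\theta$ to any sequence of probes can be reproduced from a short transcript. The decoder in Alg. 1 knows the array and $\theta_*$, and it receives messages from a helper who knows $\theta$.

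> **Algorithm 1** Decoding the responses of $\theta$
>
> Receive the length of the longest common prefix of $\theta$ and $\theta_*$. Let $V$ be the set of options with that prefix. Set $\Pi_v\gets\emptyset$ for all inner nodes $v$.
>
> For each probe $x=(j,u,(\kappa_v))$:
>
> 1. If all options in $V$ have the same response, guess it. Otherwise guess $0$.
> 2. If the guess is wrong, process a *correction*:
>    - Receive $f^\theta(x)$, and keep in $V$ only the options with this response.
>    - For each ancestor $v$ of $j$, add the labels of $\kappa_v$ to $\Pi_v$.
>    - For each $v$ with $|\Pi_v|\ge3b$ for the first time, receive the index of the body of $\theta$ at $v$ among the bodies compatible with $\Pi_v$. Keep in $V$ only the options with this body, and call $v$ *resolved*.

We always have $\theta\in V$. A guess is therefore wrong only if $x$ activates $\theta$ and some $\theta'\in V$ responds differently. It follows that all options in $V$ are activated by all corrected probes, and hence accept all labels of $\Pi_v$ at $v$. In particular, the body of $\theta$ is compatible with $\Pi_v$, so the last step is well defined.

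We charge each correction to a node, using an option $\theta'$ as above. If $\theta'$ differs from $\theta$ before or within the segment of leaf $j$, we charge $j$. Otherwise, conditions 1 and 2 for activation hold for $\theta'$. Then $\theta'$ rejects a label $(i,\alpha)$ of $\kappa_v$ at some ancestor $v$, and we charge $v$.

**Claim 1:** *Each node is charged at most $4b$ times.*

After a correction at stage $j$, all options in $V$ agree up to the end of leaf $j$. A leaf is thus charged at most once. If an inner node $v$ is charged, the rejected label is not yet in $\Pi_v$. Hence $v$ is resolved after at most $3b$ charges. From then on, $\theta'$ and $\theta$ have the same body at $v$. If $\Pi_v$ contained a label of group $i$, they would also have the same $i$th tag, and $\theta'$ would accept $(i,\alpha)$. Each further charge therefore adds a new group to $\Pi_v$, which happens at most $k\le b$ times.

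**Claim 2:** *At most $(r+1)\big(1+(r+2)bK\big)$ nodes are charged.*

If $\theta=\theta_*$, there are no corrections. Otherwise, consider the first bit in which the two strings differ. We call a node *early* if its segment ends before this bit, *critical* if its segment contains the bit, and *late* if its segment starts after it.

Early nodes are never charged, because all options in $V$ share the initial prefix. There are at most $r+1$ critical nodes. Every late node lies in the subtree of a maximal late node, which is either a root or a child of a critical inner node. There are at most $b_0+rb\le(r+2)b$ maximal late nodes. It suffices to show that the subtree of each such node $w$ contains at most $(r+1)K$ charged nodes.

This is clear if $w$ is a leaf. Otherwise, the formula $\varphi_{w,\theta^{<w}}$ is far, because $\theta^{<w}\ne\theta_*^{<w}$. Every correction at a stage below $w$ adds to $\Pi_w$ the labels of a key for this formula at that stage. By Lemma 3.1, the corrections below $w$, up to and including the one that resolves $w$ if there is one, involve at most $K$ different stages. Once $w$ is resolved, all options in $V$ agree on $\theta^{<w}$ and on the body of $w$, so no proper descendant of $w$ is charged again. All charged nodes in the subtree thus lie on the paths from at most $K$ leaves to $w$. This proves the claim.

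Together, the claims bound the number of corrections by some $M=O(\lambda^{42})$. By Lemma 3.2, the content of a correction takes at most $qn^r\le2^{2\lambda^2}$ values. A transcript consists of the initial message and the times and contents of the corrections. For sequences of $d:=\lambda^{45}$ probes, the number of transcripts is therefore at most

$$(n+1)\big(1+d\,2^{2\lambda^2}\big)^M=2^{O(\lambda^{44})}<2^d.$$

Suppose that a splitting tree of depth $d$ exists. For each of its $2^d$ leaves, we run the decoder with the option at that leaf and the probes along its path. Two leaves have the same transcript. They also have the same probes up to and including the point where their paths part. The decoder thus reproduces the same response for both at that point, which is a contradiction.

By (3), options with different losses in a row have different responses to its probe. Lemma 2.1 now gives the bound on $R_T(X)$. ∎

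### 4.2 Analysis of efficient agents

Alg. 2 draws a planted array together with a loss sequence. It does not depend on the agent, and it need not be efficient.

> **Algorithm 2** A random table and loss sequence
>
> **Require:** a horizon $T\ge D$, the stage length $\tau:=\lfloor T/D\rfloor$, and a rule that maps $\tau$ vectors in $\{0,1\}^q$ to a symbol in $[q]$.
>
> 1. Divide the first $D\tau$ iterations into $D$ stages. Draw independent uniform $\sigma_t\in\{0,1\}^q$. Obtain $\theta_*^j$ by applying the rule to the vectors of stage $j$.
> 2. Independently draw $\psi_v\sim\mu_{\rm sat}$ for each inner node $v$, and $\chi_{v,u}\sim\mu_{\rm far}$ for each entry of the array. Let $(i,\alpha_{v,i})$, $i\in[k]$, be the labels given by the lexicographically first satisfying assignment of $\psi_v$.
> 3. Working upwards in the forest, set the tags of $\theta_*$ such that it accepts all labels $(i,\alpha_{v,i})$ at $v$.
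> 4. Set $\varphi_{v,u}\gets\psi_v$ if $u=\theta_*^{<v}$, and $\varphi_{v,u}\gets\chi_{v,u}$ otherwise.
> 5. Let $x_j$ be the probe with stage $j$, prefix $\theta_*^{<j}$, and keys formed from the labels $(i,\alpha_{v,i})$. Play $l_t=l(x_j,\sigma_t)$ during stage $j$, and the constant vector $\frac12$ after the last stage.

The array is planted at $\theta_*$, and every $x_j$ activates $\theta_*$. The table depends on the future losses, but the next lemma shows that an efficient agent cannot use this dependence. We set $S:=m^\lambda$ and note that, by (2), $S^3\le2^{3n/\lambda^2}\le B$.

**Lemma 4.1.** *Let iteration $t$ belong to stage $j$, and let $W:=(X,x_1,\dots,x_j,\sigma_0,\dots,\sigma_{t-1})$. Let $\sigma'$ be uniform on $\{0,1\}^q$ and independent of everything else. Every circuit $F$ with one output bit and at most $S^2$ gates satisfies*

$$|\mathrm EF(W,\sigma_t)-\mathrm EF(W,\sigma')|\le S^{-2}.$$

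**Proof.** For any node $v$, the prefix $\theta_*^{<v}$ consists of complete segments of nodes that end before $v$ starts. It is therefore determined by the vectors $\sigma$ of the stages preceding $v$ and by the formulas $\psi_w$ of nodes $w$ that end before $v$ starts.

Let $v_1,\dots,v_N$ be the inner nodes whose first leaf comes after $j$, in nondecreasing order of their first leaves. We have $N\le n$. We define $W_i$ like $W$, except that the array uses $\chi_{v,u}$ for all $u$ at the nodes $v_{i+1},\dots,v_N$. Then $W_N=W$. By the first paragraph, $W_0$ is independent of $\sigma_t$, so that $\mathrm EF(W_0,\sigma_t)=\mathrm EF(W_0,\sigma')$.

The arrays underlying $W_i$ and $W_{i-1}$ differ only in the entry $(v_i,\theta_*^{<v_i})$. The formula $\psi_{v_i}$ affects neither the position of this entry nor the positions of the other satisfiable entries in these two arrays, since their nodes start no later than $v_i$. It also does not affect $x_1,\dots,x_j$, since $v_i$ starts after stage $j$.

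We now condition on all random choices except $\psi_{v_i}$ and the formula $\chi$ in that entry. Then $F(W_i,\sigma_t)$ and $F(W_{i-1},\sigma_t)$ are the same function of a single formula, whose distribution is $\mu_{\rm sat}$ in the first case and $\mu_{\rm far}$ in the second. Each of the $m^3$ entries of the table depends on this formula through at most one check of a key. With the conditioned values built in, the function has a circuit with $S^2+m^3n^{O(1)}\le S^3$ gates.

By Lemma 2.2, the two expectations differ by at most $S^{-3}$. The same holds with $\sigma'$ in place of $\sigma_t$. Summing over $i$ gives the bound $2nS^{-3}\le S^{-2}$. ∎

### 4.3 Proof of Prop. 3.1

Let $e_q$ be the expected maximum of $q$ independent standard normal variables. Since $e_q/\sqrt{2\log q}\to1$, we can fix $q$ with $e_q\ge(1-\epsilon/2)\sqrt{2\log q}$. We run Alg. 2 with the rule that selects a symbol $c$ minimizing $\sum_t\sigma_t^c$ over the stage.

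Consider an agent of size $S$, so that $T\le S$, and fix its random bits. Let $t$ belong to stage $j$. From $W$, a circuit can look up the past losses in the table and compute $a_t$. The indicators of $l^{a_t}(x_j,\sigma)\ge\frac12$ and of $l^{a_t}(x_j,\sigma)=1$ are thus functions of $(W,\sigma)$ with at most $Sm^{O(1)}\le S^2$ gates. Their average is the loss, which has mean $\frac12$ if $\sigma=\sigma'$. By Lemma 4.1, the expected cumulative loss of the agent is at least $T/2-TS^{-2}\ge T/2-1$.

During stage $j$, the option $\theta_*$ incurs the loss $\min_c\sum_t\sigma_t^c$. We have $\tau\ge\lg m\to\infty$. By the central limit theorem and uniform integrability, this loss has mean $\tau/2-(e_q+o(1))\sqrt\tau/2$. The expected regret is therefore at least

$$\Big(1-\frac\epsilon2-o(1)\Big)\sqrt{\frac{(D\tau)(D\log q)}2}-1\ \ge\ (1-\epsilon)\sqrt{\frac{T\log m}2},$$

where we used $D\tau=(1-o(1))T$ and (2). We average over the random bits of the agent and select an outcome of Alg. 2 for which the regret is at least this large. This proves ii).

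Every outcome is planted, so Prop. 4.1 gives $R_T(X)\le\lambda^{23}\sqrt T$. For $\lambda=\lceil(\lg n)^{c_0}\rceil$, (2) implies $\lg\lg m\le\lambda=O((\lg\lg m)^{c_0})$, which proves the first statement. For $\lambda=\lceil n^\beta\rceil$, it implies $n^{0.98}\le\lg m\le n$. Hence $\lambda\ge(\lg m)^\beta$ and $\lambda^{23}\le(\lg m)^{24\beta}$, which proves the second. ∎

## 5. Nonlinear online identification

The obstruction is already present in the simplest identification problem. There are $m$ candidate models, each of which maps a finite set of inputs to $\{0,1\}$, and all are given in a table. One of them describes the system exactly. At each iteration, a predictor observes the input, predicts the output, and then observes the output. Its size is defined as in Sec. 2.1.

A majority vote among the models that have not yet been refuted makes at most $\lg m$ mistakes. A randomized vote makes at most $\lg(m)/2$ mistakes in expectation (Karlin and Peres, 2017, Ch. 18). The best deterministic guarantee is the Littlestone dimension $d$ of the table.

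**Proposition 5.1.** *Assume non-uniform ETH. There is a constant $C$ such that, for every $\epsilon>0$, infinitely many $m$ have the following property. For every predictor of size $m^{\lg\lg m}$ with horizon at least $\lg m$, there are a table with $m$ models, $m^2$ inputs, and $d\le(\log\log m)^C$, a true model, and an input sequence on which the predictor makes*

*i) at least $(1-\epsilon)\lg m$ mistakes, if it is deterministic;*

*ii) at least $(1-\epsilon)\lg(m)/2$ mistakes in expectation, if it is randomized.*

*For each fixed $\beta\in(0,1/200]$, the same statement holds for size $m^{(\lg m)^\beta}$, with $d\le(\lg m)^{46\beta}$.*

**Proof.** We take $q=2$ and choose $\lambda$ as in Sec. 4.3. The inputs are the probes, and model $\theta$ outputs $1$ exactly if $f^\theta(x)=1$. This table can be read off the rows $l(x,(1,0))$ of $X$, and we fill it with inputs on which all models output $0$. For planted arrays, Prop. 4.1 gives $d<\lambda^{45}$, which yields both bounds on $d$.

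We run Alg. 2 with $T=D$ and the rule that selects the symbol $1$ exactly if $\sigma^1=1$. The true model is $\theta_*$ and the first $D$ inputs are $x_1,\dots,x_D$, so the output at iteration $t$ is $\sigma_t^1$. By Lemma 4.1, each prediction is wrong with probability at least $\frac12-S^{-2}$. Since $D\ge(1-1/\lambda)\lg m$, this proves ii).

For i), let $P_j$ be the probability that the first $j$ predictions are all wrong. Lemma 4.1, applied to the indicator of this event, gives $P_j\ge P_{j-1}/2-S^{-2}$. Hence $P_D\ge2^{-D}-2S^{-2}$, which is positive because $2^D\le m$. For some outcome, all $D$ predictions are therefore wrong. ∎

Prop. 5.1 excludes polynomial-time predictors with $2^{d^c}$ mistakes for some $c>0$, and in particular those with $d^{O(1)}$ mistakes. It is close to the best possible in three respects:

- The two leading constants are attained by voting.
- The bound on $d$ cannot be replaced by $o(\log\log m)$. Indeed, $2^{O(d)}$ mistakes can be guaranteed by votes over consistent models (Kozachinskiy and Steifer, 2024), and such models are easily found in a table.
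- The optimal predictor of Littlestone (1988) runs in time $m^{O(d)}$ per iteration. By Prop. 5.1, an exponent polynomial in $d$ is needed even to improve on $\lg m$ by a constant factor.

## 6. Conclusion

The article examined whether known constraints on the losses can be exploited efficiently. Under non-uniform ETH, there are tabulated constraints that reduce the factor $\log m$ in the minimax regret to a power of $\log\log m$, while polynomial-time agents do asymptotically no better than the guarantee of multiplicative weights. Majority voting plays the same role in noise-free identification. The results are asymptotic and concern the worst case over constraints. They leave room for efficient algorithms that rely on a particular form of the constraints, such as intervals, but a small minimax regret alone is not enough.

## Appendix A. Proof of Lemma 2.2

We use two known results.

*Sparsification* (Impagliazzo et al., 2001). For every $c>0$, a 3-CNF on $\nu$ variables can be written, in time $2^{c\nu}\nu^{O(1)}$, as a disjunction of at most $2^{c\nu}$ 3-CNFs with $O_c(\nu)$ clauses each.

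*Nearly linear PCPs* (Dinur, 2007, combined with the degree reduction of Papadimitriou and Yannakakis, 1991). There are constants $\delta>0$ and $\Delta$, and a polynomial-time map from 3-CNFs with $N$ clauses to 3-CNFs with $N(\lg N)^{O(1)}$ clauses in which each variable occurs at most $\Delta$ times. The map preserves satisfiability. If its input is unsatisfiable, every assignment violates at least a fraction $2\delta$ of the clauses of its output.

We choose the absolute constant $c_0$ such that, for every fixed $c$ and all large $\nu$, the two steps produce 3-CNFs with at most $n:=\lceil\nu(\lg\nu)^{c_0-1}\rceil$ clauses. By taking disjoint copies, we can assume that each has at least $n/2$ clauses. Each is then a satisfiable or a far formula.

Suppose that the conclusion of the lemma fails for all large $n$. Consider the zero-sum game in which one player selects a satisfiable formula $\psi$ and a far formula $\chi$. The other selects a circuit $F$ with at most $B$ gates, or its negation, and receives $F(\psi)-F(\chi)$. The expected payoff depends only on the marginal distributions of $\psi$ and $\chi$. The second player can therefore obtain more than $1/B$ against every mixed strategy.

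By the minimax theorem, there is a random circuit whose acceptance probability on every satisfiable formula exceeds that on every far formula by at least $1/B$. We draw $\lceil B^2n^2\rceil$ independent copies. By Hoeffding's inequality, with positive probability their average is within $1/(3B)$ of its mean on all $2^{O(n\log n)}$ formulas. Comparing the average with a threshold separates satisfiable from far formulas, with $B^3n^{O(1)}=2^{o(\nu)}$ gates.

Together with the two reductions, this decides 3-SAT with $2^{O(c\nu)}$ gates for every $c>0$, where the constant in the exponent is absolute. This contradicts the hypothesis. ∎

## Appendix B. Proof of Lemma 3.1

Let $\gamma:=\delta/(11\Delta)$. A *configuration* is a simple graph on at most $3b$ vertices, each of which is assigned a group in $[k]$. Given a set $U$ of vertices, we call group $i$ *blocked in $U$* if every vertex of $U$ with group $i$ has at least $\gamma k$ neighbors in $U$. This includes the case that $U$ has no such vertex. The configuration is *rigid* if at least $\gamma k$ groups are blocked in every $U$.

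**Claim 1:** *For a far formula, the valid labels in $\Pi$ form a rigid configuration, with conflicts as edges.*

Suppose that fewer than $\gamma k$ groups are blocked in some $U$. From every other group we select a label in $U$ with fewer than $\gamma k$ neighbors in $U$. At most $\gamma k^2$ pairs of selected labels conflict.

We delete all clauses in blocked groups. For each conflicting pair of selected labels, we also delete the clauses of either group that share a variable with a clause of the other. Since the division into groups is balanced, the number of deleted clauses is at most

$$\gamma k\cdot\frac{2n}k+\gamma k^2\cdot\frac{8\Delta n}{k^2}\le10\Delta\gamma n<\delta n.$$

Each remaining clause is satisfied by the selected label of its group. If two remaining clauses share a variable, their labels give it the same value. The remaining clauses are thus simultaneously satisfiable, which is impossible for a far formula.

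We say that a sequence $G\in[k]^J$ is *realized* in a configuration if there are pairwise non-adjacent vertices $y_1,\dots,y_J$, not necessarily distinct, whose groups are $G$.

**Claim 2:** *In a rigid configuration, a uniformly random $G$ is realized with probability at most $e^{-\gamma J/2}$.*

Let $y_1,\dots,y_J$ realize $G$. We start with the set $U$ of all vertices. As long as the group of some $y_p$ is blocked in $U$, we record $y_p$ and remove its neighbors from $U$. All of $y_1,\dots,y_J$ stay in $U$, so each step removes at least $\gamma k$ vertices. The procedure therefore stops after at most $3b/(\gamma k)=3\lambda^2/\gamma$ steps, and then no entry of $G$ is blocked in $U$.

The final set $U$ is determined by the recorded vertices. It thus belongs to a family of at most $(3b+1)^{3\lambda^2/\gamma}$ sets, and this family does not depend on $G$. For each set in the family, rigidity implies that $G$ avoids the blocked groups with probability at most $e^{-\gamma J}$. The claim follows from a union bound, because $(3\lambda^2/\gamma)\log(3b+1)=o(J)$.

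We now draw $G_1,\dots,G_D$ independently and uniformly. For a fixed rigid configuration, at least $K$ of them are realized with probability at most $(De^{-\gamma J/2})^K\le4^{-K}$, since $D\le n\le2^\lambda$. Up to isomorphism, there are at most $(3b+1)k^{3b}2^{9b^2/2}\le2^K$ configurations. Hence there is a choice of $G_1,\dots,G_D$ such that fewer than $K$ of them are realized in any rigid configuration. A key at stage $j$ with labels in $\Pi$ realizes $G_j$, so Claim 1 completes the proof. ∎

## Appendix C. Proof of Lemma 3.2

Let $s:=s_{h-1}$, and draw all values of $g_h$ independently and uniformly. It suffices to consider sets $\Pi$ of exactly $3b$ labels. A body $z$ is compatible with $\Pi$ exactly if $g_h(z,\cdot)$ is constant on the labels of $\Pi$ within each group. This event has probability at most $2^{-s(3b-k)}\le2^{-2bs}$, and the events for different bodies are independent.

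There are $2^{bs}$ bodies. The probability that at least $n$ of them are compatible with $\Pi$ is therefore at most $(2^{bs}2^{-2bs})^n\le2^{-bn}$. Since $k|\Sigma|<2^{n/3}$, there are fewer than $2^{bn}$ sets $\Pi$, and a union bound gives the result. ∎
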